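# Tickets That Never Settle: Realizing Arbitrary Dynamics via Convergent DessiLBI Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse subnetworks, or tickets, are often drawn from a training path on the premise that the path eventually commits to one of them. DessiLBI reads its ticket off the support of a structural parameter that provably converges. In this paper we show that the ticket itself can nevertheless follow any polynomial flow that keeps a ball strictly invariant. Given such a flow, we construct data for a single softplus neuron with square loss and group Lasso penalty. The weights converge to a strict local minimizer, while the ticket at iteration $k$ displays the sign pattern of the flow at time $c\log k+O(1)$. This holds for all small step sizes and an open set of initializations containing the origin. As a result, winning and losing tickets can alternate forever, and one data set can produce every infinite sequence of masks at fixed checkpoints. The same dynamics occur for convex semialgebraic losses. In particular, the claimed convergence of the subgradients of DessiLBI is false.

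## 1 Introduction

Over-parameterized networks are easy to train but costly to deploy. The lottery ticket hypothesis (Frankle & Carbin, 2019) suggests that they contain small subnetworks that perform equally well when retrained from the same initialization. To find these cheaply, one can monitor a mask during training and stop once it has stabilized (You et al., 2020).

DessiLBI (Fu et al., 2020) builds the mask into the optimizer. It couples the weights $W_k$ to a sparse parameter $\Gamma_k$, whose support is the ticket. Its main guarantee is that $(W_k,\Gamma_k)$ converges. However, the support is a discontinuous function of $\Gamma_k$, and it is all that retraining uses. This raises a question: *when the weights of DessiLBI converge, what can the ticket still do?*

There are reasons to expect it to settle. Analytic losses are too rigid for the usual oscillating counterexamples of optimization. Moreover, Theorem 2 in the appendix of Fu et al. (2020) asserts that the subgradients converge as well, which would keep a group from repeatedly moving between the ticket and a position well below the selection threshold.

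This paper shows that the ticket can behave arbitrarily. The key observation is that a barely selected group rotates at a speed inversely proportional to its norm. A loss can adjust this norm at negligible cost, and so steer the rotation.

**Contributions.** (1) Every polynomial flow that keeps a ball strictly invariant is realized, with vanishing error, by the tickets of one softplus neuron. (2) From every small initialization, exponentially many tickets can recur forever, with prescribed losses after retraining. The subgradients then fail to converge. (3) Convexity of the loss does not prevent these dynamics. (4) The subgradients do converge at nondegenerate minimizers and for generalized linear models.

## 2 Preliminaries and Related Work

**Linearized Bregman Iteration (LBI).** For least squares, LBI is gradient descent on a dual problem (Yin, 2010). Osher et al. (2016) and Huang et al. (2016) proved model selection consistency of early-stopped paths in linear models. Fu et al. (2020, 2023) and Bungert et al. (2022) applied such iterations to networks. For nonconvex losses, Benning et al. (2017) proved convergence of the primal iterates under the Kurdyka–Łojasiewicz (KL) property. Their example of a divergent dual variable uses a constraint with unbounded subgradients. The subgradients of the group Lasso are bounded.

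**Support identification.** Proximal methods identify the support in finite time under strict complementarity (Hare & Lewis, 2004). Without it, the support is eventually confined between two sets (Fadili et al., 2018). Our results concern groups whose weights tend to zero, for which convergence of the iterates decides nothing.

**Oscillation of gradient trajectories.** The non-oscillation conjecture of Moussu and Kurdyka says that a convergent trajectory of an analytic gradient flow eventually stays inside or outside any given semianalytic set. Proofs appeared in 2026; see arXiv:2612.33902 and the work of Ding cited there. It follows that magnitude-pruning masks do settle under gradient flow on the losses of our Theorem 1. We do not use this fact.

Bolte & Pauwels (2022), Daniilidis et al. (2022) and Anagnostides et al. (2026) obtain counterexamples by building infinitely many oscillations into the problem. Closest to us is Grandjean (2012), who designed singular metrics in the plane for which analytic gradient trajectories spiral. Here the geometry is fixed by the group Lasso, and the flow to be realized is arbitrary.

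**Universality.** Arbitrary dynamics have been embedded in competitive systems (Smale, 1976), potential wells (Tao, 2017) and learning in games (Andrade et al., 2021). We follow this idea inside a descent method whose iterates converge.

## 3 Methodology

**DessiLBI.** Let $L$ be a loss, and let $\Omega_\lambda(\Gamma)=\lambda\sum_g\|\Gamma^g\|$ for a partition of the weights into groups. Starting from $W_0$ and $V_0=\Gamma_0=0$, the iteration is

$$
\begin{aligned}
W_{k+1}&=W_k-\kappa\alpha\big(\nabla L(W_k)+\nu^{-1}(W_k-\Gamma_k)\big),\\
V_{k+1}&=V_k+\alpha\nu^{-1}(W_k-\Gamma_k),\\
\Gamma_{k+1}&=\kappa\,\mathrm{Prox}_{\Omega_\lambda}(V_{k+1}).
\end{aligned}\tag{1}
$$

The *ticket* is $T_k=\{g:\Gamma_k^g\ne0\}=\{g:\|V_k^g\|>\lambda\}$. The associated subgradient is $g_k=V_k-\Gamma_k/\kappa$.

**The network.** We use one neuron with activation $\mathrm{sp}(t)=\log(1+e^t)$ and risk

$$
L(W)=\frac1N\sum_{j=1}^N\big(\mathrm{sp}(\langle\xi_j,W\rangle)-\zeta_j\big)^2.\tag{2}
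$$

Its $5n+2$ weights are $W=(u,w)$, where $w=(x,r,s,m,b^+,b^-)$, $u,x\in\mathbb R$ and $r,s,m,b^\pm\in\mathbb R^n$. Each pair $(r_i,s_i)$ is a group, and every other weight is a group by itself. We call the weights $b_i^\pm$ *probes*.

For $\sigma\in\{+,-\}^n$, the ticket $T(\sigma)$ omits exactly the probes $b_i^{-\sigma_i}$. Let $\mathcal T$ consist of these $2^n$ tickets and the full network.

**The mechanism.** Here is an informal outline. The weight $x$ tends slowly to zero and defines a time $\tau=-\log x$. The group $(r_i,s_i)$ has norm about $x^4R_i$ and angle about $x\Theta_i$. The loss pulls the angle toward zero, which gives

$$
d\Theta_i/d\tau\approx\Theta_i-\Theta_i/R_i .
$$

The norms relax much faster than the angles. If the loss holds $R_i$ at $\Theta_i/(\Theta_i-f_i(\Theta))$, the right side becomes $f_i(\Theta)$. The weights $m$ store a copy of $\Theta$, so that a polynomial loss can do this. The probes turn signs into supports, and $u$ carries the initialization into this regime.

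## 4 Universality of DessiLBI Tickets

**Assumption 1.** $F:\mathbb R^n\to\mathbb R^n$ is a polynomial vector field with $\langle F(y),y\rangle<0$ whenever $\|y\|=1$.

**Remark 1.** The assumption only makes the unit ball strictly invariant. It allows limit cycles, invariant tori and, after an affine change of variables, the Lorenz system. All losses constructed below are bounded below, coercive, definable in the real exponential field, and have Lipschitz gradients. Lower semicontinuous definable functions have the KL property (Bolte et al., 2007), so these losses satisfy all the convergence assumptions of Fu et al. (2020).

**Theorem 1 (Universality).** *Suppose that Assumption 1 holds. Fix $\kappa,\lambda,\nu,\omega>0$, a point $y^\circ$ with $\|y^\circ\|\le1/2$, and numbers $\Delta_T>0$ for $T\in\mathcal T$. There are a finite data set, a strict local minimizer $W^*$ of its risk (2), an open set $\mathcal W\ni0$ and a constant $c>0$ such that the following hold for every sufficiently small $\alpha>0$.*

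*(a) For every $W_0\in\mathcal W$, both $W_k$ and $\Gamma_k$ converge to $W^*$.*

*(b) There are a constant $c_\alpha$ and a continuous map $Y$ from $\mathcal W$ into the unit ball with the following properties. The image of $Y$ contains the ball of radius $1/2$, and $\|Y(0)-y^\circ\|<\omega$. Let $\dot y=F(y)$ with $y(0)=Y(W_0)$. For every $\gamma>0$ and all large $k$, uniformly in $W_0\in\mathcal W$, the ticket $T_k$ contains every group that is not a probe, and*

$$
\pm y_i(c\log k+c_\alpha)\ge\gamma\quad\Longrightarrow\quad b_i^\pm\in T_k\ \text{ and }\ |V_k^{b_i^\mp}|\le\tfrac34\lambda .
$$

*(c) For $W_0$ near $0$ and $T\in\mathcal T$, gradient descent with step $\alpha$ on the subnetwork $T$, started from the restriction of $W_0$, eventually keeps its loss within $\omega$ of $L(W^*)-\Delta_T$.*

Thus $T_k=T(\operatorname{sign}y(c\log k+c_\alpha))$ away from the zero crossings of $y$. Two choices of $F$ give the following corollaries.

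**Corollary 1 (Tickets that never settle).** *For every even $n$ there is a data set such that, for all small $\alpha$, all $W_0$ near $0$ and all $\sigma\in\{+,-\}^n$,*

$$
\lim_{K\to\infty}\frac1{\log K}\sum_{k=1}^K\frac{\mathbf 1\{T_k=T(\sigma)\}}k=2^{-n}.
$$

*The weights converge, but $V_k$ and $g_k$ do not. Any chosen subfamily of these tickets can be made to match dense gradient descent after retraining, up to any tolerance, while the others lose by any given margin.*

**Corollary 2 (Every sequence of masks).** *For every $q$ there is a data set with $q$ designated weights and the following property. For each small $\alpha$ there are checkpoints $k_j=\lceil Ae^{j/c}\rceil$, with $A>0$, such that for every infinite sequence $S_1,S_2,\dots$ of subsets of the designated weights, some initialization selects exactly $S_j$ among them at iteration $k_j$, for all $j$.*

**Remark 2.** Corollary 1 disproves the convergence of $g_k$ asserted in Theorem 2 of Fu et al. (2020). Their sufficient descent lemma is stated for increments that include $g_k$, but its proof bounds only the increments of $(W_k,\Gamma_k)$. Our examples do not contradict the convergence of the weights.

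**Theorem 2 (Convex losses).** *Parts (a) and (b) of Theorem 1, without the two conditions concerning $W_0=0$, also hold for a convex, semialgebraic, coercive loss with Lipschitz gradient and unique minimizer $W^*$.*

The last statement shows that, at a smooth minimizer, degeneracy is necessary for $V_k$ to oscillate.

**Proposition 1.** *Suppose that $W_k,\Gamma_k\to W^*$, that $L$ is $C^3$ near $W^*$, and that $\nabla L(W^*)=0$ and $H=\nabla^2L(W^*)\succeq0$. If $\nabla L(W)\in\operatorname{range}H$ for all $W$ near $W^*$ and $\kappa\alpha(\|H\|+2/\nu)<2$, then $V_k$ converges.*

The range condition holds when $H\succ0$. It also holds for linear models whose loss has positive definite Hessian in the predictions, such as least squares and logistic regression.

## 5 Conclusion

Convergence of the weights of DessiLBI does not make its ticket settle, even for one analytic neuron or a convex loss. A guarantee for the ticket therefore needs more than the KL property. Our data sets are designed, their minimizers are highly degenerate, and the gradients are exact, so we make no claim about how often this occurs in practice. The construction uses groups of size two. The plain Lasso remains open.

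## References

- Anagnostides, I., Panageas, I., Patris, N., Sandholm, T. Follow the regularized leader does not converge in constrained optimization. arXiv:2610.35004, 2026.
- Andrade, G., Frongillo, R., Piliouras, G. Learning in matrix games can be arbitrarily complex. *COLT*, 2021.
- Benaïm, M. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.
- Benning, M., Betcke, M., Ehrhardt, M., Schönlieb, C.-B. Choose your path wisely: gradient descent in a Bregman distance framework. arXiv:1712.04045, 2017.
- Bolte, J., Daniilidis, A., Lewis, A., Shiota, M. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.
- Bolte, J., Pauwels, E. Curiosities and counterexamples in smooth convex optimization. *Math. Program.*, 2022.
- Bungert, L., Roith, T., Tenbrinck, D., Burger, M. A Bregman learning framework for sparse neural networks. *JMLR*, 2022.
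- Daniilidis, A., Haddou, M., Ley, O. A convex function satisfying the Łojasiewicz inequality but failing the gradient conjecture both at zero and infinity. *Bull. Lond. Math. Soc.*, 2022.
- Fadili, J., Malick, J., Peyré, G. Sensitivity analysis for mirror-stratifiable convex functions. *SIAM J. Optim.*, 2018.
- Frankle, J., Carbin, M. The lottery ticket hypothesis. *ICLR*, 2019.
- Fu, Y., Liu, C., Li, D., Sun, X., Zeng, J., Yao, Y. DessiLBI: exploring structural sparsity of deep networks via differential inclusion paths. *ICML*, 2020.
- Fu, Y., et al. Exploring structural sparsity of deep networks via inverse scale spaces. *IEEE TPAMI*, 2023.
- Grandjean, V. Gradient trajectories for plane singular metrics I: oscillating trajectories. arXiv:1205.6749, 2012.
- Hare, W., Lewis, A. Identifying active constraints via partial smoothness and prox-regularity. *J. Convex Anal.*, 2004.
- Huang, C., Sun, X., Xiong, J., Yao, Y. Split LBI: an iterative regularization path with structural sparsity. *NIPS*, 2016.
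- Leshno, M., Lin, V., Pinkus, A., Schocken, S. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 1993.
- *Non-oscillation of gradient trajectories for definable potentials.* arXiv:2612.33902, 2026.
- Osher, S., Ruan, F., Xiong, J., Yao, Y., Yin, W. Sparse recovery via differential inclusions. *Appl. Comput. Harmon. Anal.*, 2016.
- Smale, S. On the differential equations of species in competition. *J. Math. Biol.*, 1976.
- Tao, T. On the universality of potential well dynamics. *Dyn. Partial Differ. Equ.*, 2017.
- Yin, W. Analysis and generalizations of the linearized Bregman method. *SIAM J. Imaging Sci.*, 2010.
- You, H., et al. Drawing early-bird tickets. *ICLR*, 2020.

# Appendix

## A Proof of Theorem 1

We first normalize (1). Divide $W,\Gamma$ by $\kappa\lambda$, divide $V$ by $\lambda$, and replace $L$ by $\nu(\kappa\lambda)^{-2}L(\kappa\lambda\,\cdot)$. This gives $\kappa=\lambda=\nu=1$ with step $\eta=\kappa\alpha/\nu$, which we take at most $1/3$. A prime denotes the next iterate. Products and quotients of vectors are coordinatewise, and $\mathbb 1$ is the all-ones vector.

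On the coordinates of $w$, put $U=W-\Gamma$, $Z=V+W$ and $P=\frac12\mathrm{Prox}(Z)$. Then

$$
Z'=Z-\eta\nabla_wL(W),\qquad \|\Gamma-P\|\le\tfrac12\|U\|,\qquad \|U'\|\le(1-\eta)\|U\|+\eta\|\nabla_wL(W)\|.\tag{3}
$$

The second relation holds because $Z=V+\Gamma+U$ and $\mathrm{Prox}(V+\Gamma)=2\Gamma$. For the third, write $U'=(1-\eta)U-(\Gamma'-\Gamma)-\eta\nabla_wL$. Firm nonexpansiveness gives $\langle\Gamma'-\Gamma,\eta U\rangle\ge\|\Gamma'-\Gamma\|^2$, so $\|(1-\eta)U-(\Gamma'-\Gamma)\|\le(1-\eta)\|U\|$.

### A.1 The Model Loss and Admissible States

For small $\rho,c_1>0$, set $f(\Theta)=c_1\rho F((\Theta-\mathbb 1)/\rho)$ and $a(\Theta)=\Theta-f(\Theta)$. Define the polynomial

$$
G(R,S,M)=\sum_{i=1}^n\Big[\tfrac12M_i^2+E_i+2E_i^2+2\big(a_i(M)R_i-M_i\big)^2\Big],\qquad E_i=a_i(M)(S_i-R_iM_i).
$$

Note that $G\ge-n/8$. Put $R^*(\Theta)=\Theta/a(\Theta)$. Both $E_i$ and $a_iR_i-M_i$ vanish at $(R^*,R^*\Theta,\Theta)$, so

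$$
\nabla G(R^*,R^*\Theta,\Theta)=\big(-\Theta a(\Theta),\ a(\Theta),\ 0\big).\tag{4}
$$

When $c_1=0$, the quadratic part of the $i$-th summand at $(1,1,1)$, in the direction $(v_R,v_S,v_M)$, is

$$
(v_M/2+e)^2+(v_M/2-v_R)^2+e^2+v_R^2,\qquad e=v_S-v_R-v_M .
$$

This is positive definite. We can therefore choose first $\rho<1/8$ and $\mu>0$, and then $c_1>0$, so that:

- $\nabla^2G\succeq\mu I$ on the ball of radius $8\rho$ about $(\mathbb 1,\mathbb 1,\mathbb 1)$.
- For $\Theta\in\mathcal D:=\{\|\Theta-\mathbb 1\|\le\rho\}$, we have $a(\Theta)>0$, and $(R^*,R^*\Theta,\Theta)$ lies within $2\rho$ of $(\mathbb 1,\mathbb 1,\mathbb 1)$.
- A smooth compactly supported cutoff of $f$, equal to $f$ on $\mathcal D$, is $\frac12$-Lipschitz. We denote its flow by $\varphi_\tau$.

Fix an even $p\ge\max(18,5\deg G)$ and let

$$
L_0(w)=\frac{2x^{p+2}}{p+2}+x^{p+6}G\Big(\frac r{x^4},\frac s{x^5},\frac m{x^4}\Big)+\frac{x^{p+8}}2\Big\|\frac{b^+-b^-}{x^9}-\frac m{x^4}+\mathbb 1\Big\|^2 .\tag{5}
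$$

This is a polynomial, and it is nonnegative for small $|x|$. The limit point will be $W^*=(D,0)$, with $D\ge2$ chosen later.

**Definition 1.** A state $(W,V)$ is *$h$-admissible* if

$$
Z^x=1+2hX,\quad Z^{(r_i,s_i)}=(1+2h^4R_i)(\cos h\Theta_i,\sin h\Theta_i),\quad Z^{m_i}=1+2h^4M_i,\quad Z^{b_i^\pm}=1+2h^9J_i^\pm,
$$

where

1. $|X-1|\le h^2$;
2. $\Theta\in\mathcal D$ and $\|(R,M)-(R^*(\Theta),\Theta)\|\le h$;
3. $J_i^\pm\le1$ and $|Z^{b_i^+}+Z^{b_i^-}-1|\le\frac12-h$ for every $i$;
4. $\|U\|\le h^{p-2}$ and $\|(u-D,\Gamma^u-D)\|\le h$.

Let $h$ be small. Condition 3 implies that $Z^{b_i^\pm}>-1$ and that at most one of $J_i^\pm$ is positive. Put $B_i=\max(J_i^+,0)-\max(J_i^-,0)\in[-1,1]$. By (3), $w=P+O(h^{p-2})$. Hence $\|w\|\le2h$ and

$$
x=hX+O(h^{p-2}),\qquad \Big(\frac r{x^4},\frac s{x^5},\frac m{x^4},\frac{b^+-b^-}{x^9}\Big)=(R,R\Theta,M,B)+O(h^2).\tag{6}
$$

We shall use losses that satisfy, for some $\varepsilon\in(0,1]$,

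$$
\|\nabla L(W)-(u-D,\ \varepsilon\nabla L_0(w))\|\le\varepsilon h^{p+5}\quad\text{at every $h$-admissible state with }h\le h_0.\tag{7}
$$

Constants in estimates involving $h$ depend only on $F$ and the choices above. They do not depend on $h_0,\varepsilon,\eta$ or $D$.

### A.2 Proof of Corollaries 1 and 2

*Proof of Corollary 1.* Identify $\mathbb R^n$ with $\mathbb C^{n/2}$ and take

$$
\dot z_j=\big(\tfrac1{2n}-|z_j|^2+\mathrm i\,\theta_j\big)z_j
$$

with rationally independent $\theta_j$. On the unit sphere, $\langle F(y),y\rangle\le\frac1{2n}-\frac2n<0$. Choose $y^\circ$ on the torus $|z_j|^2=\frac1{2n}$, and choose $\omega<(2n)^{-1/2}$.

For $W_0$ near $0$, all $z_j(0)$ are nonzero. The orbit then tends to the torus, and its angles equidistribute. The time $c\log k+c_\alpha$ has increments asymptotic to $c/k$. Applying (b) and letting $\gamma\to0$ shows that each $T(\sigma)$ has lower logarithmic density at least $2^{-n}$. There are $2^n$ such tickets, so the stated limits follow.

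Moreover, $|V_k^{b_1^+}|$ is infinitely often above $\lambda$ and infinitely often at most $3\lambda/4$. Thus $V_k$ does not converge. Neither does $g_k$, since $\Gamma_k$ converges. The last assertion follows from (c). ∎

*Proof of Corollary 2.* We use Smale's horseshoe. The map $\mathsf H(v_1,v_2)=(10(v_1^2-1)-v_2,\ v_1)$ is a rotation followed by a shear. On $[-2,2]^2$ it is therefore the period map of a smooth $1$-periodic vector field equal to $-v$ outside a disc.

Write this field as $\Xi(z,v)$ with $z=e^{2\pi\mathrm it}$. Extend it smoothly to $z\in\mathbb C$ so that $\Xi+v$ has compact support. The system

$$
\dot z=(1-|z|^2+2\pi\mathrm i)z,\qquad \dot v^{(l)}=\Xi(z,v^{(l)}),\quad l=1,\dots,q,
$$

points strictly inward on every large sphere. Fix one. Approximate $\Xi$ uniformly by a polynomial so that this persists and the period map stays within $1/2$ of $\mathsf H$ on $[-2,2]^2$.

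Consider the boxes $\{|v_1\mp1|\le\frac12,\ |v_2|\le2\}$. An arc crossing either box horizontally is mapped to an arc in the strip $|v_2|\le2$ with ends in $\{v_1\le-5\}$ and $\{v_1\ge10\}$. The image therefore crosses both boxes. Taking nested subarcs, every sequence of signs of $v_1$ occurs at the integer times, with $|v_1|\ge1/2$.

This can be done independently for each $l$, starting from $z=1$. If the sphere is large enough, rescaling it to radius one puts all these initial points in the ball of radius $1/2$. Designate the probes $b^+$ attached to the coordinates $v_1^{(l)}$. Then apply (b), discarding finitely many initial checkpoints. ∎

### A.3 Proof of Theorem 1

The proof has four ingredients, established in Sections A.4–A.7. Admissibility is *invariant* (Lemma 1). Admissible trajectories *track* the flow (Lemma 2). Small initializations *enter* the admissible set (Lemma 3). Finally, the loss can be *realized* by a neuron (Lemma 4).

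**Initial set.** Take $\beta$ as in Lemma 3 and put $c_*=\int_0^\infty\beta(1-e^{-t})\,dt>0$. Fix $h_0<c_*/4$, small enough for Lemmas 1 and 2 and for the estimates below.

For $\|\vartheta-\mathbb 1\|\le3\rho/4$, let $Z(\vartheta)$ be given by Definition 1 with

$$
h=h_0,\quad X=1,\quad \Theta=M=\vartheta,\quad R=R^*(\vartheta),\quad Z^{b_i^\pm}=\tfrac12 .
$$

Conditions 1–3 then hold strictly. Hence there is $\iota>0$ such that every state with

$$
\|Z-Z(\vartheta)\|\le3\iota,\qquad\|U\|\le\iota,\qquad\|(u-D,\Gamma^u-D)\|\le\iota\tag{8}
$$

is $h_0$-admissible and has $\|\Theta-\vartheta\|\le h_0$. Put $Z^\circ=Z(\mathbb 1+\rho y^\circ)$. Let $\mathcal W$ be the union of the open balls of radius $\iota$ about the points $(0,Z(\vartheta)-Z^\circ)$. It contains $0$.

Let $L_1$ be as in Lemma 3. For large $D$ there is a time $t_2$ at which the flow of $L_1$ from every $W_0\in\mathcal W$ satisfies (8), for the corresponding $\vartheta$, with bounds $2\iota,\iota/2,\iota/2$.

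**Retraining.** For $T\in\mathcal T$, let $Z^\circ_T$ be the restriction of $Z^\circ$ to $T$. The gradient flow of $L_1$ on the subnetwork $T$, started at $0$, has $\dot w=\beta(u/D)Z_T^\circ$. As $D\to\infty$, $u/D\to1-e^{-t}$ on bounded time intervals. Once $u>D/2$, the coupling vanishes. So this flow converges to $W_T=(D,c_TZ^\circ_T)$, where $c_T\to c_*$ as $D\to\infty$.

The path for $T$ lies in the plane spanned by the $u$-axis and $Z_T^\circ$. Comparing probe coordinates shows that, for large $D$, every other point $W_{\tilde T}$ is at distance more than $c_*/4$ from this plane.

Let $\psi$ be a smooth radial bump of radius $\min(1,c_*/8)$, strictly decreasing in the radius on its support, with $\psi(0)=1$. Let $\chi$ be smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Define

$$
L_2(W)=L_1(W)+\Phi(W)+\Phi(-W),\qquad \Phi(W)=\varepsilon\chi(u)\big(L_0(w)+\|w\|^{p+8}\big)-\sum_{T\in\mathcal T}\Delta_T\,\psi(W-W_T).
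$$

For $\varepsilon=0$, the retraining flow for $T$ meets only its own well. It converges to $W_T$, where the loss is $-\Delta_T$, and its vector field points strictly inward on small spheres about $W_T$.

The flow in Lemma 3 meets no well when $D$ is large. Indeed, it stays in $u>-D/2$. Since $\bar u<1$, the first time at which $|u-D|\le1$ tends to infinity with $D$. From that time on $\|U\|\le\iota$, so $\|w\|\le2h_0$, whereas $\|w\|\ge c_*/2$ in the wells. Admissible states avoid the wells for the same reason. Fix such a $D$ and the corresponding $t_2$.

**The data set.** Take a large ball containing a neighborhood of all these paths, and fix a small $\varepsilon>0$. The function $L_2$ is affine plus even. Apply Lemma 4 to it, in the original units, with $\ell=p+8$ and a small tolerance.

By Taylor's theorem, $\|\nabla L-\nabla L_2\|\le\varepsilon\|W-W^*\|^{p+8}$ on the ball. The left side of (7) is then at most $\varepsilon(p+8)(2h)^{p+7}+\varepsilon(3h)^{p+8}$, so (7) holds. Near $W^*$ we also have

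$$
L(W)-L(W^*)\ge\tfrac12(u-D)^2+\varepsilon\|w\|^{p+8}-O(\|W-W^*\|^{p+9}),
$$

so $W^*$ is a strict local minimizer.

If $\varepsilon$, the tolerance and $\eta$ are small, Grönwall's inequality shows that the discrete iterations follow the flows for $\varepsilon=0$ over any fixed time interval. Thus (8) holds at $k_0=\lfloor t_2/\eta\rfloor$ for all $W_0\in\mathcal W$. Likewise, retraining from $W_0$ near $0$ enters a prescribed small ball about $W_T$. It remains there because the inward condition is strict. This proves (c).

**The ticket.** Lemmas 1 and 2 apply from step $k_0$ and give (a). Set $Y(W_0)=(\Theta_\infty-\mathbb 1)/\rho$. We have $\|\Theta_\infty-\vartheta\|=O(h_0)<\rho\min(\omega,\frac14)$. Hence $\|Y\|<1$ and $\|Y(0)-y^\circ\|<\omega$.

Along the centers $(0,Z(\vartheta)-Z^\circ)$, the continuous map $\vartheta\mapsto\Theta_\infty$ moves points of the ball of radius $3\rho/4$ by less than $\rho/4$. By Brouwer's theorem, its image contains the concentric ball of radius $\rho/2$.

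Finally, $\varphi_\tau(\Theta_\infty)=\mathbb 1+\rho y(c_1\tau)$, and $c_1\tau_k=c\log k+c_\alpha+o(1)$ with $c=c_1/p$. Since $y$ is uniformly Lipschitz, Lemma 2 gives (b). ∎

### A.4 Invariance Property

**Lemma 1.** *Suppose that $h_0$ is small and (7) holds. Let $h\le h_0$ and $\delta=\eta\varepsilon h^p$. One step maps an $h$-admissible state to an $h'$-admissible state, where $h'=he^{-\delta}$. Moreover,*

$$
\Theta'=\Theta+\delta\big(f(\Theta)+O(h)\big),\tag{9}
$$

$$
(Z^{b_i^\pm})'=Z^{b_i^\pm}\pm\delta h^{-1}\big(\Theta_i-1-B_i+O(h)\big).\tag{10}
$$

*Proof.* Evaluate the derivatives of $G$ at $(R,R\Theta,M)$. By (5)–(7),

$$
\begin{aligned}
\eta\,\partial_xL&=2\delta h\,(X^{p+1}+O(h^4)), &\qquad \eta\nabla_{b^\pm}L&=\pm\delta h^{-1}(B-M+\mathbb 1+O(h^2)),\\
\eta\nabla_rL&=\delta h^2(\nabla_RG+O(h^2)), & \eta\nabla_sL&=\delta h\,(\nabla_SG+O(h^2)),\\
\eta\nabla_mL&=\delta h^2(\nabla_MG+O(h^2)).
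\end{aligned}
$$

We verify the four conditions using (3) and $\delta\le h^p$.

*Condition 1.* We have $X'=e^\delta(X-\delta X^{p+1}+O(\delta h^4))$. Hence $X'-1=(1-p\delta)(X-1)+O(\delta h^4)$, and $|X'-1|\le(1-2\delta)h^2\le h'^2$.

*Condition 2.* The increment of $Z^{(r_i,s_i)}$ has radial and tangential components

$$
-\delta h^2\big(\partial_{R_i}G+\Theta_i\partial_{S_i}G+O(h^2)\big)\qquad\text{and}\qquad-\delta h\big(\partial_{S_i}G+O(h^2)\big).
$$

Since $\|Z^{(r_i,s_i)}\|=1+O(h^4)$, the same expressions give the changes in its norm and angle. By (4) and condition 2, $\nabla_SG=a(\Theta)+O(h)$. Therefore $\Theta'=e^\delta(\Theta-\delta a(\Theta)+O(\delta h))$, which is (9). The field $f$ points strictly inward near $\partial\mathcal D$, so $\Theta'\in\mathcal D$.

For fixed $\Theta$, let $G_\Theta(R,M)=G(R,R\Theta,M)$. The updates of the norms and of $Z^m$ combine to

$$
(R',M')=(R,M)-\frac{\delta}{2h^2}\nabla G_\Theta(R,M)+O(\delta).
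$$

By (4), $\nabla G_\Theta$ vanishes at $(R^*(\Theta),\Theta)$. Near that point its Hessian is bounded and at least $\mu I$. Since $\Theta'-\Theta=O(\delta)$,

$$
\|(R',M')-(R^*(\Theta'),\Theta')\|\le\Big(1-\frac{\mu\delta}{2h^2}\Big)h+O(\delta)\le h'.
$$

*Condition 3.* Equation (10) follows from $M=\Theta+O(h)$. As $L_0$ depends on the probes only through $b^+-b^-$, the sum $Z^{b_i^+}+Z^{b_i^-}$ changes by at most $2\delta h^5\le h-h'$. Next,

$$
(J_i^+)'=e^{9\delta}\Big(J_i^++\frac{\delta}{2h^{10}}\big(\Theta_i-1-B_i+O(h)\big)\Big),\qquad \frac{\delta}{h^{10}}\le h^8 .\tag{11}
$$

If $J_i^+\le3/4$, this is at most $1$. Otherwise $B_i=J_i^+>3/4$, and it is at most $e^{9\delta}(1-\delta h^{-10}/4)\le1$. The argument for $J_i^-$ is symmetric.

*Condition 4.* By (3),

$$
\|U'\|\le(1-\eta)h^{p-2}+O(\eta h^{p-1})\le h'^{\,p-2}.
$$

The vector $(u-D,\Gamma^u-D)$ is multiplied by $I-\eta\left(\begin{smallmatrix}2&-1\\-1&1\end{smallmatrix}\right)$, up to an error of at most $\eta h^{p+5}$. This matrix has norm at most $1-\eta/3$, so the new vector has norm at most $h'$. ∎

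### A.5 Tracking Property

Suppose that the state at step $k_0$ is $h_0$-admissible. For $k\ge k_0$, let $h^{(k)},\delta_k,\Theta_k$ be given by Lemma 1, and put $\tau_k=\sum_{k_0\le j<k}\delta_j$. Thus $h^{(k)}=h_0e^{-\tau_k}$.

**Lemma 2.** *Under the assumptions of Lemma 1, the following hold uniformly over such trajectories.*

*(i) $\tau_k-p^{-1}\log k$ converges.*

*(ii) There is a point $\Theta_\infty$, continuous in the state at step $k_0$, such that $\Theta_k=\varphi_{\tau_k}(\Theta_\infty)+O(h^{(k)})$ for all $k\ge k_0$.*

*(iii) For each $\gamma>0$ and all large $k$, every group that is not a probe is selected. If $\pm(\varphi_{\tau_k}(\Theta_\infty)_i-1)\ge4\gamma$, then $b_i^\pm$ is selected and $|V_k^{b_i^\mp}|\le3/4$.*

*Proof.* (i) The sequence $h^{(k)}$ decreases to zero, since a positive limit would force $\tau_k\to\infty$. The increments of $(h^{(k)})^{-p}$ equal $\eta\varepsilon(e^{p\delta_k}-1)/\delta_k$, which tends to $p\eta\varepsilon$. Thus $(h^{(k)})^{-p}\sim p\eta\varepsilon k$.

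(ii) This is a standard shadowing argument; compare Benaïm (1999). By (9), $\Theta_{j+1}=\varphi_{\delta_j}(\Theta_j)+O(\delta_jh^{(j)})$. The map $\varphi_\tau$ is $e^{|\tau|/2}$-Lipschitz. So for $j\ge k$,

$$
\|\varphi_{\tau_k-\tau_{j+1}}(\Theta_{j+1})-\varphi_{\tau_k-\tau_j}(\Theta_j)\|=O\big(h^{(k)}\delta_je^{-(\tau_j-\tau_k)/2}\big).
$$

The sum over $j\ge k$ is $O(h^{(k)})$. Hence $\Theta_\infty=\lim_j\varphi_{-\tau_j}(\Theta_j)$ exists as a uniform limit of continuous functions, and it satisfies the estimate.

(iii) The group $u$ is selected by condition 4. The other groups that are not probes have $\|P^g\|\ge h^4/2>\|U\|$, so they are selected by (3).

Consider the plus sign. The flow has bounded speed. So there is $\tau_*>0$, depending only on $\gamma$ and $f$, such that for large $k$ we have $\Theta_{j,i}-1\ge3\gamma$ whenever $\tau_k-\tau_*\le\tau_j\le\tau_k$.

At any step of this window with $J_i^+\le\gamma$, equation (10) increases $Z^{b_i^+}$ by at least $\gamma\delta_j/h^{(j)}$. The sum of these quantities over the window tends to infinity with $k$, while $Z^{b_i^+}\in(-1,2)$. Thus $J_i^+$ exceeds $\gamma$ at some step of the window.

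It then stays above $\gamma/2$ up to step $k$. Indeed, by (11) it increases while it lies in $[\gamma/2,\gamma]$, and from above $\gamma$ it can drop by only $O(h^8)$ in one step.

At step $k$ we therefore have $P^{b_i^+}\ge\gamma h^9/2>\|U\|$, so $b_i^+$ is selected. Condition 3 gives $|Z^{b_i^-}|\le1/2$. Since $\|w\|\le2h$, it follows that $|V^{b_i^-}|\le3/4$. The minus sign is symmetric. ∎

### A.6 Entrance Property

Let $\dot{\bar u}=1-2\bar u+\bar v$ and $\dot{\bar v}=\bar u-\bar v$, starting from $(0,0)$. This linear system is cooperative and stable, so $0\le\bar u<1$ and $(\bar u,\bar v)\to(1,1)$. Choose a smooth odd function $\beta$, supported in $[-\frac12,\frac12]$ and positive on $(0,\frac12)$, with $\int_0^\infty\beta(\bar u(t))\,dt=1$.

**Lemma 3.** *Fix a vector $Z^\circ$ and let*

$$
L_1(W)=\tfrac12(u-D)^2-\beta(u/D)\langle Z^\circ,w\rangle .
$$

*Consider the flow $\dot W=-\nabla L_1(W)-(W-\Gamma)$, $\dot V=W-\Gamma$, $\Gamma=\mathrm{Prox}(V)$, with $V(0)=0$ and $W(0)$ in a bounded set. There are $t_1$ and $C$, independent of $D$, such that the following hold uniformly in $W(0)$ as $D\to\infty$.*

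*(i) $u/D\to\bar u$ on bounded time intervals.*

*(ii) For $t\ge t_1$, the vector $Z(t)$ is constant and equals $w(0)+Z^\circ+o(1)$, and $\|U(t)\|\le Ce^{-t}$.*

*(iii) For $t\ge t_1$ we have $u>D/2$, and $(u,\Gamma^u)$ tends to $(D,D)$ exponentially.*

*Proof.* The force $\nabla_wL_1$ is bounded independently of $D$. So $w$ and its dual variable are bounded independently of $D$ on bounded time intervals. Since $|\Gamma^u-V^u|\le1$, the pair $(u,V^u)/D$ solves the equations for $(\bar u,\bar v)$ up to $O(1/D)$. This gives (i).

Choose $t_1$ with $\|(\bar u,\bar v)(t_1)-(1,1)\|<1/4$. For large $D$, the pair $(u,\Gamma^u)(t_1)$ is within $D/3$ of $(D,D)$. In that region the coupling vanishes, and the distance to $(D,D)$ decreases exponentially. This gives (iii).

Integrating $\dot Z=\beta(u/D)Z^\circ$ gives the claim about $Z$. After $t_1$ we have $\dot U=-U-\dot\Gamma$. Monotonicity of $\mathrm{Prox}$ gives $\langle U,\dot\Gamma\rangle=\langle\dot V,\dot\Gamma\rangle\ge0$ almost everywhere, so $\|U\|$ decays at rate one. ∎

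### A.7 Realization Property

**Lemma 4.** *Let $\Lambda$ be the sum of an affine function and a smooth even function. Let $\mathcal K$ be a closed ball about $0$ with $W^*\neq0$ in its interior, and let $\ell\ge1$. There are risks $L$ of the form (2) such that $L-\Lambda$, up to an additive constant, is arbitrarily small in $C^{\ell+1}(\mathcal K)$ and has zero $\ell$-jet at $W^*$. These risks are coercive and have Lipschitz gradients.*

*Proof.* We adapt the density argument of Leshno et al. (1993). Let $\mathcal S$ be the span of the functions $\mathrm{sp}(\langle\xi,\cdot\rangle)$. We have $\mathrm{sp}'(t)=\frac12+\frac12\tanh(t/2)$, and every odd Taylor coefficient of $\tanh$ is nonzero. Taking difference quotients in $\xi$ at $\xi=0$ shows that the closure of $\mathcal S$ in $C^{\ell+1}(\mathcal K)$ contains every monomial of degree one or of even degree. By polynomial approximation and symmetrization, it contains $\Lambda$ and all smooth even functions.

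Even functions have arbitrary jets at $W^*\ne0$. The jet space is finite-dimensional, so the $\ell$-jet map is already onto on some finite-dimensional subspace $\mathcal S_0\subset\mathcal S$. Fix this subspace.

Choose inputs $\xi_1,\dots,\xi_{N_0}$, including both signs of every coordinate vector, whose span in $\mathcal S$ contains $\mathcal S_0$ and a close approximation $\tilde\Lambda$ of $\Lambda$. Add zero inputs until there are $N$ samples. Then

$$
L(W)=\text{const}+\frac1N\sum_{j\le N_0}\mathrm{sp}(\langle\xi_j,W\rangle)^2-\sum_{j\le N_0}\frac{2\zeta_j}N\,\mathrm{sp}(\langle\xi_j,W\rangle).
$$

The middle term tends to zero in $C^{\ell+1}(\mathcal K)$ as $N\to\infty$. The labels prescribe the last term freely. Make it equal to $\tilde\Lambda$ plus a small element of $\mathcal S_0$ that corrects the jet.

The coordinate inputs make $L$ coercive. Its Hessian is bounded because $\mathrm{sp}'$, $\mathrm{sp}''$ and $\mathrm{sp}\cdot\mathrm{sp}''$ are bounded. ∎

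## B Proof of Theorem 2

For $j=1,2$, let $\mathcal H_j$ be the open semialgebraic set on which

$$
0<x<x_*,\qquad\Big\|\Big(\frac r{x^4},\frac s{x^5},\frac m{x^4}\Big)-(\mathbb 1,\mathbb 1,\mathbb 1)\Big\|<4j\rho,\qquad\|b^+-b^-\|_\infty<2jx^9 .
$$

Here $x_*>0$ is small. We first show that $\nabla^2L_0\succeq0$ on $\mathcal H_2$. Write the variations of $x,r,s,m,b^+-b^-$ as $x\theta,\ x^4v_R,\ x^5v_S,\ x^4v_M,\ x^9v_B$, and put $v=(v_R,v_S,v_M)$. The second derivative of (5) in this direction, divided by $x^{p+6}$, is

$$
2(p+1)x^{-4}\theta^2+\nabla^2G[v,v]+x^2\|v_B-v_M\|^2+O\big(\theta^2+|\theta|(\|v\|+x^2\|v_B\|)\big).
$$

The two middle terms are at least a positive constant times $\|v\|^2+x^2\|v_B\|^2$. For small $x$, they and the first term absorb the error.

Next, on $\mathcal H_1$ the function $L_0$ lies above its tangent plane at every $\tilde w\in\mathcal H_1$. To see this, let $w\in\mathcal H_1$ and $\bar x=\max(x,\tilde x)$.

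- If $|x-\tilde x|<\bar x^2$, the rescaled coordinates along $[w,\tilde w]$ are within $O(\bar x)$ of convex combinations of their endpoint values. The segment therefore lies in $\mathcal H_2$, where the Hessian is positive semidefinite.
- Otherwise, the first term of (5) exceeds its tangent by at least a positive constant times $\bar x^p(x-\tilde x)^2\ge\bar x^{p+4}$. The other terms and their tangent planes are $O(\bar x^{p+6})$ at $w$.

Let $L_c$ be the supremum of these tangent planes. Their slopes and intercepts are bounded and tend to zero with $\tilde x$. So $L_c$ is finite, convex, semialgebraic and nonnegative. It equals $L_0$ on $\mathcal H_1$, and $L_c(0)=0$ by continuity.

Its Moreau envelope

$$
\widehat L(w)=\min_{\tilde w}\Big\{L_c(\tilde w)+\tfrac12\|w-\tilde w\|^2\Big\}
$$

is also convex, semialgebraic, nonnegative and zero at $0$. It has a Lipschitz gradient.

At an $h$-admissible state with $h$ small, the minimizer satisfies $\|\tilde w-w\|\le\|\nabla L_0(w)\|=O(h^{p-1})$. By (6), the segment $[w,\tilde w]$ lies in $\mathcal H_1$, and $\|\nabla^2L_0\|=O(h^{p-10})$ on it. Hence

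$$
\nabla\widehat L(w)=\nabla L_0(\tilde w)=\nabla L_0(w)+O(h^{2p-11}).
$$

Let $\psi_1(t)=t^{p+8}$ on $[0,1]$, continued by its tangent line, and put

$$
L(W)=\tfrac12(u-D)^2+\varepsilon\big(\widehat L(w)+\psi_1(\|w\|)\big).
$$

This loss has the stated properties. It satisfies (7) for small $h_0$, because $2p-11\ge p+7$. The argument of Section A.3 now applies with $Z^\circ=0$, without the wells and without Lemma 4. ∎

## C Proof of Proposition 1

We use a local version of the classical Fejér argument, in the normalized variables. Put $z=(W,V)$, $\pi(z)=(W,\mathrm{Prox}(V))$ and $\bar L(W,\Gamma)=L(W)+\frac12\|W-\Gamma\|^2$. Then $z_{k+1}=z_k-\eta\nabla\bar L(\pi(z_k))$, and $\pi$ is firmly nonexpansive.

Let $A=\nabla^2\bar L(W^*,W^*)\succeq0$. The step size condition gives $\eta\|A\|<2$. Since $\ker A=\{(v,v):v\in\ker H\}$, the range condition puts all late increments of $z_k$ in $\operatorname{range}A$.

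The sequence $z_k$ is bounded, because $\|V_k^g\|\le1+\|\Gamma_k^g\|$. Let $\bar z$ be a cluster point, so that $\pi(\bar z)=(W^*,W^*)$. Put $e_k=z_k-\bar z$ and $d_k=\pi(z_k)-\pi(\bar z)$. For large $k$,

$$
e_k\in\operatorname{range}A,\qquad\langle e_k,d_k\rangle\ge\|d_k\|^2,\qquad\nabla\bar L(\pi(z_k))=Ad_k+O(\|d_k\|^2).
$$

With $\|e\|_*^2=\langle e,A^\dagger e\rangle$, these relations give

$$
\|e_{k+1}\|_*^2\le\|e_k\|_*^2-\eta\big(2-\eta\|A\|-O(\|e_k\|)\big)\|d_k\|^2 .
$$

Once $e_k$ is small, $\|e_k\|_*$ is nonincreasing. It tends to zero along a subsequence, so $z_k\to\bar z$. ∎
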